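\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zm}{\bar\zeta}
\newcommand{\pmax}{p_{\max}}
\newcommand{\hm}{h_{\min}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The price of threshold policies in a stochastic SIS model:\\ a sharp factor two and lower bounds for $n$ intervention bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be lost by using a threshold rule in the long-run average control of a stochastic susceptible--infected--susceptible (SIS) model, as formulated by Buckland, Christensen, Le~Borne and Pokalyuk. We assume that the intervention cost is concave, and that the stochastic reproduction number is above one without intervention and below one under maximal intervention. For every continuous nonnegative infection cost vanishing at zero, the infimal cost of threshold policies is at most twice the optimal cost. Policies that intervene on $n$ intervals of prevalence come within a factor $1+1/n$. Examples with oscillating infection costs show that $2$ is the best constant and that $1+1/n$ cannot be replaced by $1+1/(8n)$. If costs are measured above a static lower bound, the same bounds hold, and the examples can be taken smooth, increasing and convex. For fixed epidemic parameters with noise variance below the contact rate, the worst-case loss with $n$ intervals has exact order $n^{-1}$, $n^{-2}$ and $n^{-3}$ for continuous, increasing and convex infection costs, respectively.
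\end{abstract}

\section{Introduction}

A rule for managing an endemic infection has to be simple enough to announce and to follow. The simplest feedback rule imposes measures exactly when prevalence exceeds a fixed level. Such a rule is usually justified by proving that it is optimal, which requires conditions on the shape of the costs. These conditions are hard to check in practice, so one would also like to know what the rule can lose when they fail.

Buckland, Christensen, Le~Borne and Pokalyuk \cite{BCLP} study the optimality of a single threshold for an SIS diffusion with long-run average costs. They require the infection cost to be large and steeply increasing, and they assume that the Hamilton--Jacobi--Bellman (HJB) equation has a suitable solution. In this paper we find out how much of their conclusion holds without these hypotheses. Thresholds remain optimal up to a factor two, and no smaller factor is possible.

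\paragraph{Modeling framework.}
The prevalence $I_t\in(0,1)$ follows the SIS diffusion of Gray et al.\ \cite{Gray}, with the contact rate reduced by a fraction $\zeta_t\in[0,\zm]$. As in \cite{BCLP}, the cost of a control is
\begin{equation}\label{eq:J}
J(\zeta)=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^T\big(c_1(I_t)+(1-I_t)c_2(\zeta_t)\big)\,dt\Big],
\end{equation}
with an infection cost $c_1$ and a concave intervention cost $c_2$. Let $\eta^\star$ be the infimum over all admissible controls. Let $\eta_n$ be the infimum over policies that intervene fully on at most $n$ intervals of prevalence, called bands, and not at all elsewhere. The highest band extends to $1$, so $\eta_1$ is the value of threshold policies.

Work on epidemic control has mainly sought to characterize or compute optimal policies; see \cite{Sethi} for deterministic dynamics, \cite{Lefevre} for birth--death models and \cite{GKV} for SIS diffusions. For general scalar diffusions, Miao \cite{Miao} obtains ordered thresholds on a finite horizon under shape conditions on the terminal cost, and bounds the loss from restricting the set of actions. Saarinen \cite{Saarinen} shows that barrier policies achieve the value of a one-sided ergodic singular control problem without a single-peakedness condition. Closest in spirit are the constant-factor guarantees of Bergquist and Elmachtoub \cite{BE} for static pricing in queues. We know of no earlier worst-case bounds for the present model in terms of the number of switching points.

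Our proofs use three classical ideas. We remove the control from the running cost as in the theory of most rapid approach paths \cite{SS}. We then observe that feedback policies correspond to quasi-concave functions, that is, functions $w$ with $w(s)$ nondecreasing and $w(s)/s$ nonincreasing. The factor two reflects the lemma, associated with Stechkin and Peetre, that such a function is at least half its least concave majorant \cite[Ch.~2, Prop.~5.10]{BS}. To treat $n$ bands we extend that lemma by means of a taut string, a construction familiar from nonparametric regression \cite{DK}.

\paragraph{Main contributions.}
All results assume \eqref{H1} and \eqref{H2} below. These say that maximal intervention takes the stochastic reproduction number from above one to below one, that $c_1$ is continuous and nonnegative, that $c_2$ is increasing and concave, and that both costs vanish at zero.
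\begin{enumerate}
\item \textbf{The price of a threshold is exactly two.} We always have $\eta_1\le2\eta^\star$. The ratio comes arbitrarily close to $2$ for suitable parameters and oscillating infection costs.

\item \textbf{The price of $n$ bands.} We always have $\eta_n\le(1+\frac1n)\eta^\star$, and the ratio can exceed $1+\frac1{8n}$. For an additive form of the upper bound, the constant $1/n$ is the best possible for every $n$.

\item \textbf{Sharpness for increasing convex costs.} The same ratio bounds hold for the excess cost over a static lower bound. In this form the examples are smooth, increasing and convex, and satisfy Assumptions (A1)--(A4) as stated in \cite{BCLP}.

\item \textbf{Exact rates under shape conditions.} Fix the intervention cost and the epidemic parameters, with $\sigma^2<\beta$. The supremum of $\eta_n-\eta^\star$ has order $n^{-1}$ over all infection costs, $n^{-2}$ over increasing ones and $n^{-3}$ over convex ones.
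\end{enumerate}
The upper bounds are in Theorem~\ref{thm:upper}, and the examples are in Theorems~\ref{thm:const} and~\ref{thm:rates}. The examples also show that the threshold theorem of \cite{BCLP} fails under its assumptions as printed. Its proof uses a stronger inequality, which our examples do not satisfy; see Remark~\ref{rem:source}.

\paragraph{Interpretation for biology and policy.}
A planner who uses a well-chosen threshold has a guarantee that does not depend on the shape of the infection cost. On the other hand, monotonicity and convexity of that cost do not make any fixed number of thresholds sufficient. Each of these properties improves the worst-case loss by exactly one power of $n$. For convex costs the loss from a single threshold is at most proportional to $\sigma^2$, so it is caused by the noise in transmission.

\paragraph{Organization.}
Section~\ref{sec:model} describes the model and the stationary laws of band policies. Section~\ref{sec:upper} proves the decomposition lemma and the upper bounds. Section~\ref{sec:lower} constructs the examples, using inequalities on the real line that are proved in Section~\ref{sec:tents}. The appendices contain the ergodic arguments and one numerical check.

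\medskip
\noindent\emph{Notation.} The contact rate, recovery rate and noise intensity are $\beta,\gamma,\sigma>0$. The maximal intervention is $\zm\in(0,1]$. Following \cite{BCLP}, we put
\[
\pmax:=\frac{\beta-\gamma-\sigma^2/2}{\beta},\qquad \theta:=\frac{c_2(\zm)}{\beta\zm}.
\]
We write $f^\pm=\max\{\pm f,0\}$.

\section{The controlled SIS model and its band policies}\label{sec:model}

The prevalence starts at a fixed $I_0\in(0,1)$ and solves
\begin{equation}\label{eq:SDE}
dI_t=b(I_t,\zeta_t)\,dt+a(I_t)\,dW_t,
\end{equation}
where $W$ is a Brownian motion and
\[
b(x,\zeta)=\beta(1-\zeta)x(1-x)-\gamma x,\qquad a(x)=\sigma x(1-x).
\]
An \emph{instance} is a choice of $\beta,\gamma,\sigma,\zm,c_1,c_2$ with the following properties.
\begin{enumerate}[label=(H\arabic*),ref=H\arabic*]
\item\label{H1} $0<\pmax<\zm\le1$.
\item\label{H2} $c_1:[0,1]\to[0,\infty)$ is continuous with $c_1(0)=0$, and $c_2:[0,\zm]\to[0,\infty)$ is nondecreasing and concave with $c_2(0)=0<c_2(\zm)$.
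\end{enumerate}

\paragraph{Admissible controls and band policies.}
A control is admissible if it is a $[0,\zm]$-valued process, progressively measurable for the filtration of $W$, for which \eqref{eq:SDE} has a unique strong solution in $(0,1)$. We write $\eta^\star$ for the infimum of \eqref{eq:J} over these controls.

An \emph{$n$-band policy} is a feedback $\zeta(x)=\zm\mathbf 1_B(x)$ with
\[
B=[x_1,x_2)\cup[x_3,x_4)\cup\dots\cup[x_{2d-1},1),\qquad 0<x_1<\dots<x_{2d-1}<1,\qquad 1\le d\le n .
\]
A \emph{band policy} is an $n$-band policy for some $n$. We write $\eta_n$ for the infimum of $J$ over $n$-band policies. None of these infima is assumed to be attained.

\paragraph{Effective cost.}
The drift of $\log I_t$ is $\ell(I_t)-\beta\zeta_t(1-I_t)$, where
\[
\ell(x):=\beta(1-x)-\gamma-\tfrac12\sigma^2(1-x)^2 .
\]
Note that $\ell(0)=\beta\pmax>0$, $\ell(1)=-\gamma$, $\ell'\ge-\beta$ and $\ell''=-\sigma^2$. The \emph{effective cost} and its minimum are
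\[
h:=c_1+\theta\ell,\qquad \hm:=\min_{[0,1]}h .
\]

\subsection{Stationary laws}

Put $\kappa:=2\beta\zm/\sigma^2$ and
\[
s(x):=\Big(\frac{x}{1-x}\Big)^{\kappa},\qquad
\rho(x):=\frac1{x^2(1-x)^2}\Big(\frac x{1-x}\Big)^{2(\beta(1-\zm)-\gamma)/\sigma^2}\exp\Big(-\frac{2\gamma}{\sigma^2(1-x)}\Big).
\]
Near $0$, the function $s\rho$ has order $x^{2\beta\pmax/\sigma^2-1}$ and $\rho$ has order $x^{2\beta(\pmax-\zm)/\sigma^2-1}$. Hence, by \eqref{H1}, $s\rho$ is integrable on $(0,1)$, while $\rho$ is not integrable at $0$.

The \emph{profile} of a band policy is the continuous positive function $w$ of $s\in(0,\infty)$ that is constant on each band and proportional to $s$ on each interval without intervention. It is unique up to a positive factor. Thus $w$ is nondecreasing and $w(s)/s$ is nonincreasing. Moreover $w$ is proportional to $s$ near $0$ and constant near $\infty$, and its number of concave kinks equals the number of bands. In integrals over $x$ we abbreviate $w(s(x))$ to $w$.

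\begin{lemma}[Cost of a band policy]\label{lem:band}
A band policy $\zeta$ with profile $w$ is admissible, and its stationary law $\pi_\zeta$ has density proportional to $w\rho$. For all $\psi\in C^1[0,1]$,
\begin{equation}\label{eq:ibp}
\int\Big(\tfrac12\sigma^2x(1-x)^2\psi'+\ell\psi\Big)d\pi_\zeta=\beta\int(1-x)\,\zeta\,\psi\,d\pi_\zeta .
\end{equation}
Moreover $J(\zeta)=\int h\,d\pi_\zeta\ge\int c_1\,d\pi_\zeta$.
\end{lemma}

\begin{lemma}[Reduction to band policies]\label{lem:value}
We have $\eta_1\le h(0)$ and $\eta^\star=\inf_n\eta_n$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:ergodic}. They imply the static lower bound $\eta^\star\ge\hm$.

\section{Decomposition of policies and the cost of few bands}\label{sec:upper}

A sum of profiles corresponds to a mixture of stationary laws, and some component of a mixture costs no more than the mixture itself. In Section~\ref{sec:decomp} we therefore approximate an arbitrary profile by a sum of profiles with few bands. Section~\ref{sec:bounds} derives the cost bounds.

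\subsection{Splitting a taut string}\label{sec:decomp}

\begin{lemma}[Decomposition]\label{lem:split}
Let $w$ be a profile with first kink $s_-$ and last kink $s_+$. Let $m\ge1$ and $k\ge0$ be integers, and let $E_1,\dots,E_k\subset(0,\infty)$ be nondegenerate compact intervals on each of which $w$ is convex. Put
\[
E:=(0,s_-]\cup E_1\cup\dots\cup E_k\cup[s_+,\infty).
\]
Then there is a finite sum $G$ of profiles of $(m+k)$-band policies such that
\[
w\le G\le\Big(1+\frac1m\Big)w\quad\text{on }(0,\infty),\qquad G=w\quad\text{on }E .
\]
\end{lemma}

For $m=1$ and $k=0$ the function $G$ is concave, and the statement is the classical concave majorant lemma for profiles.

\begin{proof}
Let the \emph{nodes} $s_0<\dots<s_N$ be the kinks of $w$ together with the endpoints of the $E_i$. Call a node \emph{free} if it is not in $E$.

\emph{Step 1: the string.}
Consider the continuous functions $G$ that are affine between consecutive nodes, equal $w$ on $E$, and satisfy $w\le G\le(1+1/m)w$. They are parametrized by their values at the free nodes, which range over a compact box. Choose $G$ minimizing $\int_{s_0}^{s_N}(G')^2ds$. The derivative of this integral with respect to the value at a free node $s_i$ is $2(G'(s_i-)-G'(s_i+))$. Therefore
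\begin{equation}\label{eq:contact}
\begin{aligned}
G&=w&&\text{at every concave kink of }G,\\
G&=(1+1/m)w&&\text{at every convex kink of $G$ that is a free node.}
\end{aligned}
\end{equation}

\emph{Step 2: we have $0\le sG'\le G$.}
This is clear outside $[s_0,s_N]$. Suppose $(p,q)$ is a maximal interval on which the slopes of $G$ are negative. Then $p$ is a concave kink, so $G(q)<G(p)=w(p)\le w(q)$. This contradicts $G\ge w$.

Next suppose $(p,q)$ is a maximal interval on which the piecewise constant function $G-sG'$ is negative. This function jumps up at $q$, so $q$ is a concave kink. Since $G/s$ strictly increases on $[p,q]$, we get
\[
G(p)/p<G(q)/q=w(q)/q\le w(p)/p,
\]
which again contradicts $G\ge w$.

\emph{Step 3: at most $k$ convex kinks of $G$ lie in $E$.}
By Step 2, there is no convex kink at a point where $G'(s+)=0$ or $sG'(s-)=G(s)$. This excludes $(0,s_-]$ and $[s_+,\infty)$. If $E_i=[p,q]$, convexity gives a point $v\in[p,q]$ such that $G=w$ is constant on $[p,v]$ and proportional to $s$ on $[v,q]$. This excludes every point of $E_i$ except $v$.

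\emph{Step 4: splitting $G$.}
We build an ordered list of positive functions with sum $G$, working from left to right. On $(0,s_0]$ the list consists of $G$ alone. Suppose it has been defined on $(0,s_i]$. By Step 2,
\[
0\le s_iG'(s_i+)\le G(s_i).
\]
After replacing at most one member $u$ by two consecutive members $tu$ and $(1-t)u$, with $0<t<1$, some initial segment of the list has total value $s_iG'(s_i+)$ at $s_i$. The segment may be empty. Continue its members proportionally to $s$, and all other members as constants, up to the next node (or to infinity if $i=N$). The sum has slope $G'(s_i+)$, so it still equals $G$.

We end with profiles $w_1,\dots,w_r$ whose sum is $G$. On each interval between nodes, the members that grow form an initial segment of the list. If some member stops growing at a node, this segment shrinks, so $G$ has a concave kink there. Likewise, a convex kink of any member is a convex kink of $G$.

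\emph{Step 5: counting bands.}
Fix $j$, and put $Q:=w_1+\dots+w_j$ and $U:=Q/w$. By \eqref{eq:contact}, $0<U\le1$ at every concave kink of $w_j$. Let $p<v<p'$ be consecutive kinks of $w_j$, with $p$ and $p'$ concave. On $[p,v]$ all members with index at least $j$ are constant. Hence
\[
G(v)-Q(v)=G(p)-Q(p)=(1-U(p))\,w(p)\le(1-U(p))\,w(v).
\]
On $[v,p']$ the function $Q/s$ is constant and $w/s$ is nonincreasing, so $U(p')\ge U(v)$. Together these give
\[
U(p')\ge U(p)+\frac{G(v)}{w(v)}-1 .
\]
The increment is always nonnegative, and by \eqref{eq:contact} it is at least $1/m$ if $v$ is free.

Suppose $w_j$ has $d$ concave kinks. By Step 3, at least $d-1-k$ of its $d-1$ convex kinks are free. Since $U$ stays in $(0,1]$ at the concave kinks, $(d-1-k)/m<1$. Thus $d\le m+k$.
\end{proof}

\subsection{Near-optimality of band policies}\label{sec:bounds}

For a band policy $\zeta$ let
\[
D(\zeta):=\int\big(h-J(\zeta)\big)^+d\pi_\zeta .
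\]
This is half the mean absolute deviation of the effective cost.

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume \eqref{H1} and \eqref{H2}, and let $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\eta_n\le(1+\frac1n)\eta^\star$. In particular $\eta_1\le2\eta^\star$.
\item Every band policy $\zeta$ satisfies $\eta_n\le J(\zeta)+\frac1nD(\zeta)$. Consequently
\[
\eta_n-\hm\le\Big(1+\frac1n\Big)(\eta^\star-\hm).
\]
\item If $c_1$ is nondecreasing, then $\eta_n-\eta^\star\le4\theta\beta/n^2$.
\item If $c_1$ is convex, then $\eta_n-\eta^\star\le\theta\sigma^2/n^3$ and $\eta_1-\eta^\star\le\theta\sigma^2/8$.
\end{enumerate}
\end{theorem}

\begin{remark}
Lemma~\ref{lem:split} with $k=0$ has an interpretation that does not involve costs. Any band policy $\zeta$ can be replaced by a lottery, drawn once at time zero, among $n$-band policies whose averaged stationary law lies between $\frac n{n+1}\pi_\zeta$ and $\frac{n+1}n\pi_\zeta$. For $n=1$, no range of prevalence is visited more than twice as often on average.
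\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w$ be the profile of a band policy with cost at most $\lambda$, normalized by $\int w\rho\,dx=1$. Let $G=\sum_jw_j$ be given by Lemma~\ref{lem:split}. Then
\[
\int(h-\lambda)G\rho\,dx\le\int(h-\lambda)(G-w)\rho\,dx\le\Delta:=\frac1m\int_{\{s(x)\notin E\}}(h-\lambda)^+w\rho\,dx .
\]
Since $\int G\rho\,dx\ge1$, some $w_j$ satisfies $\int(h-\lambda-\Delta)w_j\rho\,dx\le0$. By Lemma~\ref{lem:band},
\begin{equation}\label{eq:compare}
\eta_{m+k}\le\lambda+\frac1m\int_{\{s(x)\notin E\}}(h-\lambda)^+w\rho\,dx .
\end{equation}

Now fix a band policy $\zeta$ with profile $w$, and put $\lambda=J(\zeta)$. By Lemma~\ref{lem:value} it suffices to prove each bound with $\lambda$ in place of $\eta^\star$.

Taking $m=n$ and $k=0$ in \eqref{eq:compare} gives the first part of (ii). The second part follows from $D(\zeta)\le\int(h-\hm)\,d\pi_\zeta=\lambda-\hm$.

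For the other statements we may assume $\lambda<h(0)$, since otherwise $\eta_n\le h(0)\le\lambda$. We first modify $w$. The open set $S=\{x\in(0,1):h(x)>\lambda\}$ is not all of $(0,1)$. It has a component $(0,x_-)$, and possibly a component $(x_+,1)$. Call the remaining components interior; $h=\lambda$ at both of their endpoints. Select the $k$ longest interior components, or all of them if there are fewer than $k$. In the variable $s$, replace $w$
\begin{itemize}
\item by $w(q)s/q$ on $(0,q]$, where $q=s(x_-)$;
\item by $w(p)$ on $[p,\infty)$, where $p=s(x_+)$, if the component $(x_+,1)$ exists;
\item by $\max\{w(p),\,w(q)s/q\}$ on the closure $[p,q]$ of the image of each selected component.
\end{itemize}
The result is again a profile. It is at most $w$ and differs from $w$ only over $S$. Hence $\int(h-\lambda)w\rho\,dx$ has not increased, and the new policy has cost at most $\lambda$. Denote its stationary law by $\pi$.

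The new profile is convex on the selected intervals. It has no kinks below $s(x_-)$, and none above $s(x_+)$ if that point exists. So \eqref{eq:compare}, together with the monotonicity of $\eta_n$ in $n$, gives
\begin{equation}\label{eq:compare2}
\eta_{m+k}\le\lambda+\frac1m\int_{S_k}(h-\lambda)\,d\pi,
\end{equation}
where $S_k$ is the union of the interior components that were not selected. Each of these has length at most $1/(k+1)$.

(i) We have $\theta\ell(x_-)\le h(x_-)=\lambda<\theta\ell(0)$. As $\ell$ is concave, $\theta\ell\le\lambda$ on $[x_-,1]$. Hence $h-\lambda\le c_1$ on $S_0$. With $m=n$ and $k=0$, Lemma~\ref{lem:band} gives
\[
\eta_n\le\lambda+\frac1n\int c_1\,d\pi\le\Big(1+\frac1n\Big)\lambda .
\]

(iii) Let $x$ lie in a component $(x',x'')$ of $S_k$. Since $c_1$ is nondecreasing,
\[
h(x)-\lambda=h(x)-h(x'')\le\theta\big(\ell(x)-\ell(x'')\big)\le\frac{\theta\beta}{k+1}.
\]
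Apply \eqref{eq:compare2} with $m=\lceil n/2\rceil$ and $k=n-m$, so that $m(k+1)\ge n^2/4$.

(iv) The function $h(x)+\theta\sigma^2x^2/2$ is convex. On a component $(x',x'')$ of $S_k$ we therefore have
\[
h(x)-\lambda\le\frac{\theta\sigma^2}2(x-x')(x''-x)\le\frac{\theta\sigma^2}{8(k+1)^2}.
\]
Apply \eqref{eq:compare2} with $m=\lceil n/3\rceil$ and $k=n-m$. Then $8m(k+1)^2\ge\frac{32}{27}n^3$, and the left side equals $8$ when $n=1$.
\end{proof}

\section{Lower bounds and limiting regimes}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} cannot be substantially improved. We first describe a family of well-behaved costs. We then treat the constants in the limit of small noise, and the rates in the limit of many bands.

\subsection{Increasing convex infection costs}

Call an instance \emph{regular} if $\sigma^2\le2\gamma$, the cost $c_2$ is linear, $c_1\in C^\infty[0,1]$ is strictly increasing and strictly convex, and
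\begin{equation}\label{eq:A2}
c_1(1)>c_2(\pmax)+\gamma\theta,\qquad
\inf_{(0,1)}c_1'>c_2(\zm)+\frac{\beta(1-\zm)}{m_H}\big(c_1(1)-c_2(\zm)\big),
\end{equation}
where
\[
m_H:=\inf_{x\in(0,1)}\Big(\tfrac12\sigma^2(1-x)^2+\gamma-\beta(1-\zm)(1-x)\Big).
\]
Condition \eqref{eq:A2} is Assumption (A2) of \cite{BCLP}. For $\sigma^2\le2\gamma$, their Assumptions (A1), (A3) and (A4) follow from \eqref{H1} and \eqref{H2}. Thus regular instances satisfy all four.

We shall use the \emph{reference parameters}
\begin{equation}\label{eq:ref}
\beta=10,\qquad\gamma=3,\qquad\zm=\tfrac9{10},\qquad0<\sigma^2\le\tfrac14,\qquad c_2(\zeta)=10\zeta .
\end{equation}

\begin{lemma}[Prescribing the effective cost]\label{lem:pert}
Let $\sigma^2<\beta$ and $F\in C^\infty[0,1]$, and define
\[
c_1^F(x):=\theta\Big((\beta-\sigma^2)x+\tfrac12\sigma^2x^2\Big)+F(x)-F(0).
\]
The corresponding effective cost is $h=\theta\ell(0)+F-F(0)$. The function $c_1^F$ is strictly increasing if $|F'|<\theta(\beta-\sigma^2)$, and strictly convex if $|F''|<\theta\sigma^2$. With the parameters \eqref{eq:ref}, it defines a regular instance if $|F'|\le\frac1{10}$, $|F''|<\sigma^2$ and $F(1)>F(0)$.
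\end{lemma}

The calculation is in Appendix~\ref{app:calc}.

\subsection{Small noise: sharpness of the constants}

\begin{theorem}[Lower bounds for the constants]\label{thm:const}
Let either $n=1$ and $1\le A<2$, or $n\ge1$ and $A=1+\frac1{8n}$.
\begin{enumerate}[label=(\alph*)]
\item There is an instance with $\eta_n>A\eta^\star$.
\item There is a regular instance with $\eta_n-\hm>A(\eta^\star-\hm)$.
\item For every $n\ge1$ and $0<\alpha<1$ there are a regular instance and a band policy $\zeta$ with $\eta_n>J(\zeta)+\frac\alpha nD(\zeta)$.
\end{enumerate}
\end{theorem}

The examples for (a) and (b) place narrow peaks of effective cost at many nearby prevalence levels. A policy with many bands drives the process away from each of these levels. Its stationary density then has about one costly level per mode. Under a threshold policy the density has a single mode, which lies between two costly levels.

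To make this precise, call a continuous function $g:\R\to(0,\infty)$ a \emph{tent} if $\log g$ is piecewise affine with finitely many pieces, has slopes $\pm1$, and has slope $1$ near $-\infty$ and $-1$ near $+\infty$. It is an \emph{$n$-tent} if it has at most $n$ local maxima. Write $\av fg:=\int fg\,dz\big/\int g\,dz$.

\begin{lemma}[Tent inequalities]\label{lem:tent}
Let $n,A,\alpha$ be as in Theorem~\ref{thm:const}. For each of the two inequalities
\begin{align}
\lambda&>A\,\av f{g_*},\label{eq:t1}\\
\lambda&>\av f{g_*}+\frac\alpha n\,\big\langle(f-\av f{g_*})^+\big\rangle_{g_*},\label{eq:t2}
\end{align}
there are a bounded smooth $f:\R\to[0,\infty)$, a number $\lambda>0$ and a tent $g_*$ that satisfy it, and for which $\av fg\ge\lambda$ for every $n$-tent $g$.
\end{lemma}

The proof of this lemma is given in Section~\ref{sec:tents}.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
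Take $f,\lambda,g_*$ from Lemma~\ref{lem:tent}, with \eqref{eq:t1} for (a) and (b), and with \eqref{eq:t2} for (c).

\emph{Step 1: truncation.}
Let $M=\sup f$ and $K=\lambda+2M$. Choose a smooth $\tilde f$ with
\[
f\le\tilde f\le K,\qquad \tilde f=f\ \text{ for }|z|\le R-1,\qquad \tilde f=K\ \text{ for }|z|\ge R .
\]
By dominated convergence we can fix $R$ so large that \eqref{eq:t1}, respectively \eqref{eq:t2}, also holds for $\tilde f$. We claim that every $n$-tent $g$ satisfies
\begin{equation}\label{eq:window}
\int_{|z|\le R+1}(\tilde f-\lambda)g\,dz\ge0 .
\end{equation}
Let $\hat g$ equal $g$ on $[-R,R]$ and $g(\pm R)e^{-(|z|-R)}$ for $\pm z>R$. It has no more intervals of decrease than $g$, so it is an $n$-tent. Hence
\[
0\le\int(f-\lambda)\hat g\,dz\le\int_{|z|\le R}(\tilde f-\lambda)g\,dz+M\big(g(R)+g(-R)\big).
\]
The integral of $(\tilde f-\lambda)g$ over $R\le|z|\le R+1$ is at least $2M(1-e^{-1})(g(R)+g(-R))$. Since $2(1-e^{-1})>1$, this proves \eqref{eq:window}.

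\emph{Step 2: embedding in the SIS model.}
Fix $\beta,\gamma,\zm$ with
\begin{equation}\label{eq:mid}
\beta(1-\zm)<\gamma<\beta(1-\zm/2).
\end{equation}
For small $\sigma$, assumption \eqref{H1} holds and the function
\[
r_\sigma(x):=\beta(1-\zm/2)-\frac\gamma{1-x}+\sigma^2\Big(x-\frac12\Big)
\]
is strictly decreasing, with a zero $x_\sigma\in(0,1)$. As $\sigma\to0$, this zero tends to $x_0:=1-\gamma/(\beta(1-\zm/2))$.

Use the coordinate $z(x)=\frac12\log(s(x)/s(x_\sigma))$. The formula $g(z)=e^{-z}w(s(x_\sigma)e^{2z})$ is a bijection between profiles of $n$-band policies and $n$-tents. Since $dx/dz=2x(1-x)/\kappa$, the stationary density in the coordinate $z$ is proportional to $gq_\sigma$, where
\[
q_\sigma\propto e^z\rho(x)x(1-x),\qquad q_\sigma(0)=1,\qquad\frac{d}{dz}\log q_\sigma=\frac2{\beta\zm}\,r_\sigma(x).
\]
Thus $0<q_\sigma\le1$. Also $|x-x_\sigma|\le|z|/(2\kappa)$ and $\kappa\to\infty$, so $q_\sigma\to1$ locally uniformly as $\sigma\to0$.

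Put $F_\sigma(x):=\tilde f(z(x))$. This function is smooth on $[0,1]$ and equals $K$ near both endpoints. Let $\omega_\sigma$ be the minimum of $q_\sigma$ on $|z|\le R+1$. By \eqref{eq:window}, every $n$-tent satisfies
\[
\int_{|z|\le R+1}\tilde fgq_\sigma\,dz\ge\omega_\sigma\lambda\int_{|z|\le R+1}g\,dz\ge\omega_\sigma\lambda\int_{|z|\le R+1}gq_\sigma\,dz .
\]
Outside this interval $\tilde f=K\ge\lambda$. Therefore
\begin{equation}\label{eq:lowerF}
\int F_\sigma\,d\pi_\zeta\ge\omega_\sigma\lambda\quad\text{for every $n$-band policy }\zeta,\qquad\text{and}\quad\omega_\sigma\to1 .
\end{equation}
Let $\zeta_\sigma$ be the band policy corresponding to $g_*$. By dominated convergence, the law of $z$ under $\pi_{\zeta_\sigma}$ converges in total variation to $g_*\,dz/\int g_*$. In particular $\pi_{\zeta_\sigma}$ converges weakly to the point mass at $x_0$.

\emph{Step 3: proof of (a).}
Take $\zm=\gamma=1$, and choose $\beta>2$ so large that
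\[
A\Big(\av{\tilde f}{g_*}+\frac K{\beta-1}\Big)<\lambda .
\]
Then \eqref{eq:mid} holds and $x_0=1-2/\beta$. Let $c_2$ be linear with $\theta=K/\ell(0)$, and let $c_1:=(F_\sigma-\theta\ell)^+$. These costs satisfy \eqref{H2}, and
\[
F_\sigma\le h=\max\{F_\sigma,\theta\ell\}\le F_\sigma+\theta\ell^+ .
\]
By \eqref{eq:lowerF}, $\liminf_{\sigma\to0}\eta_n\ge\lambda$. The function $\theta\ell$ converges uniformly to $K(\beta(1-x)-1)/(\beta-1)$, which equals $K/(\beta-1)$ at $x_0$. Hence
\[
\limsup_{\sigma\to0}\eta^\star\le\limsup_{\sigma\to0}J(\zeta_\sigma)\le\av{\tilde f}{g_*}+\frac K{\beta-1}.
\]
So $\eta_n>A\eta^\star$ for small $\sigma$.

\emph{Step 4: proof of (b) and (c).}
The reference parameters satisfy \eqref{eq:mid}. Put $F(x):=F_\sigma(x)+\delta x$ with $\delta>0$. By Step 2, we can choose $\sigma$ and $\delta$ so small that \eqref{eq:t1}, respectively \eqref{eq:t2}, holds with $\lambda$ replaced by $\omega_\sigma\lambda$, with $f$ replaced by $F$, and with averages taken under $\pi_{\zeta_\sigma}$.

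We have $F(1)>F(0)$. By Lemma~\ref{lem:pert}, the cost $c_1^{\varepsilon F}$ gives a regular instance for small $\varepsilon>0$. Its effective cost is $h=h_0+\varepsilon F$ for a constant $h_0$, and $\eta_n\ge h_0+\varepsilon\omega_\sigma\lambda$ by \eqref{eq:lowerF}.

In the case of \eqref{eq:t2} this proves (c), with $\zeta=\zeta_\sigma$. In the case of \eqref{eq:t1} it gives $\eta_n-h_0>A(\eta^\star-h_0)$. Since $F\ge0$ we have $\hm\ge h_0$, and (b) follows because $A\ge1$.
\end{proof}

\subsection{Many bands: sharpness of the rates}

In the next result the dynamics and the intervention cost are fixed. Only the infection cost depends on $n$.

\begin{theorem}[Lower bounds for the rates]\label{thm:rates}
Fix parameters satisfying \eqref{H1} and $\sigma^2<\beta$, and fix $c_2$ as in \eqref{H2}. There is $c>0$ with the following property. For every $n\ge1$ and $j\in\{1,2,3\}$, there is a smooth $c_1$ as in \eqref{H2} such that
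\[
\eta_n-\eta^\star\ge c\,n^{-j}.
\]
The cost $c_1$ is strictly increasing if $j\ge2$, and strictly convex if $j=3$. For the reference parameters and $j=3$, the instance is regular.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
Fix a smooth $\varphi:\R\to[0,1]$ with compact support in $(0,1)$ and $\varphi=1$ on $[\frac14,\frac34]$. Divide $[\frac13,\frac23]$ into $8n$ equal cells. Define $\psi$ on $[0,1]$ as follows.
\begin{itemize}
\item On the $i$-th cell, $\psi$ is $(-1)^i$ times $\varphi$, rescaled to that cell.
\item On $[0,\frac13]$, it is a fixed smooth nonnegative function, equal to $1$ on $[0,\frac14]$ and to $0$ near $\frac13$.
\item On $[\frac23,1]$, it is a fixed smooth nonpositive function, equal to $0$ near $\frac23$, with $\psi(1)=-\beta/\gamma$.
\end{itemize}
Both $\psi^+$ and $\psi^-$ are smooth. Put
\[
f:=\tfrac12\sigma^2x(1-x)^2\psi'+\ell\psi+\beta\zm(1-x)\psi^- .
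\]
Then $f=\ell$ on $[0,\frac14]$ and $f(1)=\beta>f(0)$. Moreover $|f^{(i)}|\le Cn^{i+1}$ for $i=0,1,2$, with $C$ independent of $n$. By \eqref{eq:ibp}, every band policy satisfies
\begin{equation}\label{eq:mismatch}
\int f\,d\pi_\zeta=\beta\int(1-x)\big(\zeta\psi^++(\zm-\zeta)\psi^-\big)\,d\pi_\zeta\ge0 .
\end{equation}
Equality holds for the policy that intervenes on the odd cells and on $[\frac23,1)$.

\emph{Step 2: a uniform gap.}
We show that $\int f\,d\pi_\zeta\ge c_0$ for every $n$-band policy, with $c_0>0$ independent of $n$. Fix $\delta\in(0,\frac14]$ such that $\ell\ge\ell(0)/2$ on $[0,\delta]$, and put $P:=\pi_\zeta([\delta,1))$.

Group the cells into $4n$ adjacent pairs. The policy has at most $2n-1$ switching points, so it is constant in the interior of at least $2n$ pairs. Each such pair contains an interval of length $1/(48n)$ on which $\zeta\psi^++(\zm-\zeta)\psi^-=\zm$. Normalize the profile by $\int w\rho\,dx=1$. Since $w$ is nondecreasing and $w/s$ is nonincreasing,
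\[
\int f\,d\pi_\zeta\ge\frac{\beta\zm}{72}\,w(s(\delta))\min_{[1/3,2/3]}\rho,
\qquad
P\le\frac{w(s(\delta))}{s(\delta)}\int_0^1s\rho\,dx .
\]
Hence $\int f\,d\pi_\zeta\ge c'P$, where $c'>0$ depends only on the parameters.

On the other hand, $\psi=1$ on $(0,\delta)$ and $\ell\ge-\gamma$ everywhere. Using \eqref{eq:mismatch}, and then \eqref{eq:ibp} with the constant test function $1$, we get
\[
\int f\,d\pi_\zeta\ge\beta\int_{(0,\delta)}(1-x)\zeta\,d\pi_\zeta\ge\int\ell\,d\pi_\zeta-\beta P\ge\frac{\ell(0)}2-2\beta P .
\]
So we can take $c_0=\min\{\ell(0)/4,\ c'\ell(0)/(8\beta)\}$.

\emph{Step 3: scaling.}
Let $c_1=c_1^{\varepsilon f}$ with $\varepsilon=\varepsilon_0n^{-j}$, where $\varepsilon_0>0$ is small and independent of $n$. On $[0,\frac14]$ we have $c_1=(\theta-\varepsilon)(\ell(0)-\ell)\ge0$. On $[\frac14,1]$ we have $c_1\ge\theta(\beta-\sigma^2)/4-2C\varepsilon_0\ge0$. Thus \eqref{H2} holds.

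If $j\ge2$ then $|\varepsilon f'|\le C\varepsilon_0$, and if $j=3$ then also $|\varepsilon f''|\le C\varepsilon_0$. Lemma~\ref{lem:pert} therefore gives the stated properties of $c_1$. Finally $h=(\theta-\varepsilon)\ell(0)+\varepsilon f$. Steps 1 and 2 and Lemma~\ref{lem:value} yield
\[
\eta^\star=(\theta-\varepsilon)\ell(0),\qquad\eta_n\ge\eta^\star+c_0\varepsilon_0n^{-j}.\qedhere
\]
\end{proof}

\begin{remark}[Relation to the threshold theorem]\label{rem:source}
Theorem~3.2 of \cite{BCLP} assumes (A1)--(A4) and a solution $(\phi,\eta)$ of the HJB equation with $\eta<c_2(\pmax)$. It concludes that a threshold is optimal in a class of persistent controls that contains all band policies.

Consider the regular instance of Theorem~\ref{thm:rates}, and define $\phi$ by $x\phi'(x)=\theta-\varepsilon\psi(x)$. For every $\zeta\in[0,\zm]$, substitution gives
\[
b(x,\zeta)\phi'+\tfrac12a^2\phi''+c_1+(1-x)c_2(\zeta)=\eta^\star+\varepsilon\beta(1-x)\big(\zeta\psi^++(\zm-\zeta)\psi^-\big).
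\]
The minimum over $\zeta$ is $\eta^\star$, so $(\phi,\eta^\star)$ solves the HJB equation. Also $\eta^\star<\theta\ell(0)=c_2(\pmax)$. Yet no $n$-band policy is optimal, so the theorem does not hold with (A2) as printed.

The proof of \cite[Lemma~3.1]{BCLP} in fact uses \eqref{eq:A2} with $c_1(1)+c_2(\zm)$ in place of $c_1(1)-c_2(\zm)$. Our regular examples do not satisfy this stronger inequality.
\end{remark}

\begin{remark}[What remains open]
For $n\ge2$ we locate the supremum of $\eta_n/\eta^\star$ only within $(1+\frac1{8n},\,1+\frac1n]$. Over increasing infection costs, the supremum of $\eta_1/\eta^\star$ lies in $(1,2]$ by Theorems~\ref{thm:upper} and~\ref{thm:rates}, and we do not know its value. For such costs we have proved sharpness of the factor two only for the excess over $\hm$.
\end{remark}

\section{Tent inequalities}\label{sec:tents}

This section proves Lemma~\ref{lem:tent}. We first bound lattice sums of $n$-tents from below, and then compare them with a tent that has many maxima.

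\subsection{Lattice sums}

Fix $L>0$. For a tent $g$ put
\[
\Sigma_0(g):=\sum_{k\in\mathbb Z}g(2Lk),\qquad\Sigma_1(g):=e^{-L}\sum_{k\in\mathbb Z}g(2Lk+L).
\]

\begin{lemma}\label{lem:lattice}
Every $n$-tent $g$ satisfies
\[
\Sigma_0(g)\ge\lambda_L\int g\,dz,\qquad
\Sigma_0(g)-\Sigma_1(g)\ge\frac{e^{-L}}{2n}\int g\,dz,
\]
where
\[
\lambda_L:=\frac{1-(n-1)(\cosh L-1)}{2\sinh L}.
\]
\end{lemma}

\begin{proof}
Let $p$ run over the local maxima of $g$ and $v$ over its local minima. In the sense of distributions,
\begin{equation}\label{eq:gpp}
g-g''=2\sum_pg(p)\delta_p-2\sum_vg(v)\delta_v .
\end{equation}
Since $g(z)\ge g(p)e^{-|z-p|}$, we also have $2g(p)\le\int g\,dz$.

Let $\chi$ be the $2L$-periodic function equal to $1-\cosh(z-L)/\cosh L$ on $[0,2L]$. Then
\[
0\le\chi\le1-\frac1{\cosh L},\qquad\chi-\chi''=1-2\tanh L\sum_k\delta_{2Lk}.
\]
Integrate \eqref{eq:gpp} against $\chi$. Integration by parts is justified by the exponential decay of $g$, and it gives
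\[
\int g\,dz-2\tanh L\;\Sigma_0(g)=2\sum_pg(p)\chi(p)-2\sum_vg(v)\chi(v)\le n\Big(1-\frac1{\cosh L}\Big)\int g\,dz .
\]
Rearranging gives the first inequality.

For the second, write $g_k=g(2Lk)$ and let $g_{k_0}$ be the largest of these values. We have $e^{-L}g(2Lk+L)\le\min\{g_k,g_{k+1}\}$. Bound this minimum by $g_k$ for $k<k_0$, and by $g_{k+1}$ for $k\ge k_0$. Summing gives $\Sigma_1(g)\le\Sigma_0(g)-g_{k_0}$. Integrating \eqref{eq:gpp} over $\R$ gives $\int g\,dz\le2n\max g\le2ne^Lg_{k_0}$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tent}}

For $N\ge1$ let $\varphi_N$ be a smooth probability density supported in $[-1/N,1/N]$. Define
\[
\Phi_0(z):=\sum_k\varphi_N(z-2Lk),\qquad\Phi_1(z):=e^{-L}\Phi_0(z-L).
\]
Then $\int\Phi_ig\,dz=\int\varphi_N(u)\,\Sigma_i(g(\cdot+u))\,du$ for $i=0,1$. Translates of $n$-tents are $n$-tents, so Lemma~\ref{lem:lattice} gives
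\begin{equation}\label{eq:moll}
\av{\Phi_0}g\ge\lambda_L,\qquad\av{\Phi_0-\Phi_1}g\ge\frac{e^{-L}}{2n}\qquad\text{for every $n$-tent }g .
\end{equation}

Let $g_*$ be the tent that equals $1$ at $0,2L,\dots,2NL$ and whose local maxima, of height $e^L$, are the $N$ midpoints between these points. Then
\[
\int g_*\,dz=2N(e^L-1)+2,\qquad\Sigma_i(g_*)=N+O(1)\quad(N\to\infty).
\]
A shift by at most $1/N$ changes $g_*$ by a factor between $e^{-1/N}$ and $e^{1/N}$. Hence
\begin{equation}\label{eq:limit}
\av{\Phi_i}{g_*}\longrightarrow\mu_L:=\frac1{2(e^L-1)}\qquad(N\to\infty,\ i=0,1).
\end{equation}

\emph{Inequality \eqref{eq:t1}.}
Take $f=\Phi_0$ and $\lambda=\lambda_L$. With $\tau=\tanh(L/2)\in(0,1)$ we have $(e^L-1)/\sinh L=1+\tau$ and $\cosh L-1=2\tau^2/(1-\tau^2)$. Therefore
\[
\frac{\lambda_L}{\mu_L}=\frac{1-(2n-1)\tau^2}{1-\tau}=1+\frac{\tau\big(1-(2n-1)\tau\big)}{1-\tau}.
\]
For $n=1$ this equals $1+\tau$, which exceeds any given $A<2$ when $L$ is large. For any $n$, the choice $\tau=1/(4n)$ makes it larger than $1+1/(8n)$. In both cases $\lambda>0$, and \eqref{eq:t1} holds for large $N$ by \eqref{eq:limit}.

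\emph{Inequality \eqref{eq:t2}.}
Choose $L$ with $1-e^{-L}>\alpha$. Take $f=\Phi_0-\Phi_1$ and $\lambda=e^{-L}/(2n)$, so that $\lambda>\alpha\mu_L/n$. By \eqref{eq:limit}, $\av f{g_*}\to0$ and
\[
\big\langle(f-\av f{g_*})^+\big\rangle_{g_*}\le\av{\Phi_0}{g_*}+|\av f{g_*}|\longrightarrow\mu_L .
\]
So \eqref{eq:t2} holds for large $N$. Adding $\sup\Phi_1$ to both $f$ and $\lambda$ makes $f$ nonnegative and preserves \eqref{eq:t2}.

In both cases the bound $\av fg\ge\lambda$ for $n$-tents follows from \eqref{eq:moll}.\qed

\appendix

\section{Ergodic arguments}\label{app:ergodic}

\subsection{Proof of Lemma~\ref{lem:band}}

The speed density of \eqref{eq:SDE} under a feedback is proportional to $a^{-2}\exp(\int2b/a^2)$. For $\zeta\equiv\zm$ this is a multiple of $\rho$. In general,
\begin{equation}\label{eq:logw}
\frac{2\big(b(x,\zeta)-b(x,\zm)\big)}{a(x)^2}=\Big(1-\frac\zeta\zm\Big)(\log s)'(x).
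\end{equation}
So the speed density of a band policy is a multiple of $w\rho$. It is integrable, because $w$ is at most a constant times $s$.

The process $Y=\log(I/(1-I))$ has constant diffusion coefficient $\sigma$ and a locally bounded Borel drift. A scalar equation with constant nonzero diffusion coefficient and bounded Borel drift has a unique strong solution \cite{Zvonkin}. By localization, the same holds for $Y$ up to explosion.

The scale density of $Y$ is a multiple of the reciprocal of its integrable speed density. By the Cauchy--Schwarz inequality, the scale function is therefore unbounded at both ends. A diffusion with such a scale function and finite speed measure does not explode and is positive recurrent, and time averages of bounded functions converge almost surely to their means under the normalized speed measure \cite[Ch.~23]{Kallenberg}. Thus $\zeta$ is admissible and
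\[
J(\zeta)=\int\big(c_1+(1-x)c_2(\zeta)\big)\,d\pi_\zeta\ge\int c_1\,d\pi_\zeta .
\]

The density $p$ of $\pi_\zeta$ satisfies $(\frac12a^2p)'=bp$ almost everywhere. Hence
\[
\Big(\frac{a^2p\,\psi}{2x}\Big)'=\Big(\tfrac12\sigma^2x(1-x)^2\psi'+\big(\ell-\beta\zeta(1-x)\big)\psi\Big)p .
\]
The function differentiated on the left is $O(x^{2\beta\pmax/\sigma^2})$ at $0$ and also vanishes at $1$. Integrating gives \eqref{eq:ibp}. Finally, $c_2(\zeta)=\theta\beta\zeta$ for $\zeta\in\{0,\zm\}$, so \eqref{eq:ibp} with $\psi=1$ gives $J(\zeta)=\int h\,d\pi_\zeta$.\qed

\subsection{Proof of Lemma~\ref{lem:value}}

The threshold profiles $\min\{s/s_0,1\}$ increase to $1$ as $s_0\downarrow0$. The function $\rho$ is integrable away from $0$ but not at $0$. So the corresponding stationary laws converge weakly to the point mass at $0$, and $\eta_1\le h(0)$.

Put $\eta_\infty=\inf_n\eta_n$. It remains to show that $J(\zeta)\ge\eta_\infty$ for every admissible control. We use the standard method of occupation measures; see \cite{ABG}. Let $\mu_T$ be the expected empirical distribution of $(I_t,\zeta_t)$ over $[0,T]$. Let $\mu$ be a weak limit of $\mu_T$ on $[0,1]\times[0,\zm]$ along a sequence $T\to\infty$, and let $\nu$ be its first marginal.

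It\^o's formula and $\log I_T\le0$ give
\[
\int\big(\ell-\beta\zeta(1-x)\big)\,d\mu_T=\frac{\E\log I_T-\log I_0}T\le-\frac{\log I_0}T .
\]
By concavity, $c_2(\zeta)\ge\theta\beta\zeta$ on $[0,\zm]$. Therefore $J(\zeta)\ge\int h\,d\nu$.

Let $u(x)\in[0,\zm]$ be the conditional mean of $\zeta$ given $x$ under $\mu$. For $\varphi\in C^1[0,1]$, apply It\^o's formula to an antiderivative of $\varphi$, divide by $T$, and pass to the limit. Since $b$ is affine in $\zeta$, we obtain
\[
\int\Big(b(x,u(x))\varphi(x)+\tfrac12a(x)^2\varphi'(x)\Big)\,\nu(dx)=0 .
\]
Taking $\varphi=x^j$ and letting $j\to\infty$ shows that $\nu(\{1\})=0$.

Taking $\varphi$ with compact support shows that $(\frac12a^2\nu)'=b(\cdot,u)\nu$ on $(0,1)$ in the sense of distributions. Thus $a^2\nu$ has a density of locally bounded variation. The equation then shows that this density is locally Lipschitz and solves a linear differential equation. By \eqref{eq:logw}, either $\nu$ vanishes on $(0,1)$, or it has density $w\rho$ there, where $w>0$ and $0\le d\log w/d\log s\le1$.

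In the second case, choose profiles $w_j$ with $|\log w_j-\log w|\le1/j$ on $[1/j,j]$, which are proportional to $s$ on $(0,1/j]$ and constant on $[j,\infty)$. Then $w_j\le ew$ everywhere and $w_j\to w$ pointwise. Lemma~\ref{lem:band} and dominated convergence give
\[
\int_{(0,1)}h\,d\nu\ge\eta_\infty\,\nu((0,1)),
\]
which is also true in the first case. Since $h(0)\ge\eta_1\ge\eta_\infty$, we conclude that $J(\zeta)\ge\int h\,d\nu\ge\eta_\infty$.\qed

\section{Calculation for Lemma~\ref{lem:pert}}\label{app:calc}

We have $\ell(0)-\ell(x)=(\beta-\sigma^2)x+\frac12\sigma^2x^2$, which gives the formula for $h$. Write $c_1=c_1^F$. Monotonicity and convexity follow from
\[
c_1'\ge\theta(\beta-\sigma^2)+F',\qquad c_1''=\theta\sigma^2+F''.
\]

For the reference parameters, $\theta=1$, $0<\pmax<\frac7{10}<\zm$ and $\sigma^2\le2\gamma$. Also $c_2(\pmax)=\ell(0)$ and
\[
c_1(1)=\ell(0)+\gamma+F(1)-F(0).
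\]
So the first inequality in \eqref{eq:A2} is equivalent to $F(1)>F(0)$.

For the second inequality, note that $c_2(\zm)=9$, $\beta(1-\zm)=1$, $m_H\ge2$ and $c_1(1)\le10.1$. Its right side is therefore at most $9+1.1/2=9.55$. Its left side is at least $10-0.25-0.1=9.65$.\qed

\end{document}
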